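# Causal Inference in Transformation Models with Invalid Instruments and Arbitrarily Short Follow-up

Claude

*Autonomous unpublished manuscript*

## Abstract

Heteroscedasticity of an exposure across genotypes can identify its causal effect even when every instrument is invalid. For accelerated failure time models, the existing argument uses the mean of the log event time. That mean is unavailable when participants remain event-free at the end of follow-up, and we show that the effect is then completely undetermined. We replace the mean restrictions by an independence model and use a new principle: for two subjects of different genotypes, the sum of their exposures is a valid instrument for the difference. This identifies the causal effect from an arbitrarily short follow-up window, in a transformation model with an unknown error law and a separate unknown transformation for each genotype. One binary invalid instrument suffices. For an exposure bounded below, and under a no-oscillation condition, the acceleration factor, the Cox hazard ratio and the proportional odds ratio are each identified if and only if the exposure distributions of the genotypes are not all translates of one another. We give consistent estimators of the transformations. In the accelerated failure time model, we prove asymptotic normality with many weak invalid instruments, at a rate that does not depend on the length of follow-up.

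## 1 Introduction

### 1.1 Motivation

Mendelian randomization studies of disease onset face two difficulties together. Genetic instruments may affect the disease directly, and most participants are never observed to develop it.

Bu et al. (2025) addressed the first difficulty through heteroscedasticity in a structural accelerated failure time (AFT) model. They handled censoring by inverse probability weighting, which recovers moments of the log event time provided that every event has a positive chance of being observed. In their three UK Biobank analyses, between 88% and 97% of outcomes are censored. In such a cohort one must expect follow-up to end before many events could occur, and no weighting recovers those events.

They also left open the extension to transformation models. This class contains the Cox model, and so the effect measure that epidemiologists usually report.

Both issues lead to one question. Does heteroscedasticity still identify a causal effect when only the earliest events are seen and the scale on which the exposure acts is unknown?

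### 1.2 Related work

Identification through heteroscedasticity was developed for linear models by Rigobon (2003), Klein and Vella (2010) and Lewbel (2012). Tchetgen Tchetgen et al. (2021) brought it to Mendelian randomization, including censored outcomes under additive hazards. Ye et al. (2024) allowed many weak instruments, using the theory of Newey and Windmeijer (2009). Bu et al. (2026) treat censored outcomes through instrument interactions, again using mean restrictions on log time. Wang et al. (2023) identify a causal hazard ratio with a valid instrument.

Kivva et al. (2025) identify a linear effect from a change in the distribution of the treatment noise. Their independence structure is close to ours, but the outcome is fully observed on a known scale. D'Haultfœuille et al. (2024) and Tian and Zhi (2026) relax the exclusion restriction through control functions. A control function is generally unavailable here, because the exposure contains two unobserved components. Kolesár and Plagborg-Møller (2024) show that heteroscedasticity says little about fully nonparametric causal effects, so some structure is needed.

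Several ingredients of our argument are classical. The covariance between a sum and a difference underlies the variance test of Pitman (1939) and Morgan (1939). Exchangeability was used for identification by Honoré (1992) and Altonji and Matzkin (2005). Our restriction to an observable region is a form of artificial censoring (Robins and Tsiatis, 1991). Fixing the Cox scale through a finite frailty mean is due to Elbers and Ridder (1982). To our knowledge, the pair-sum restriction and the identification theorems based on it are new.

### 1.3 Our contributions

1. **Mean restrictions fail under limited follow-up.** In the model of Bu et al. (2025) without positivity, every real number is compatible with the observed data as the causal effect (Theorem 1).

2. **Identification with unknown transformations.** Under an independence version of that model, the causal effect is identified from any initial follow-up window, even if genotype changes the entire baseline hazard (Theorem 2). For the AFT, Cox and proportional odds models we obtain a necessary and sufficient condition (Corollary 1).

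3. **Estimation and inference.** Unknown transformations can be estimated consistently, and at rate $\sqrt n$ in finite-dimensional families (Theorem 3). For the AFT model with many weak instruments, we give an asymptotically normal estimator and a standard error that accounts for estimation of the censoring law (Theorem 4).

### 1.4 Organization

Section 2 states the model and Section 3 the identification results. Section 4 defines the estimators, whose properties are given in Section 5. Section 6 discusses limitations. The proofs are in the Supplementary Material.

## 2 Problem Setup

Let $T>0$ be the event time and $C$ the censoring time. We observe $Y=\min(T,C)$, $\delta=1\{T\le C\}$, an exposure $A$, and a vector $Z$ of candidate instruments. The vector $Z$ has finitely many values, which we call genotypes. The identification results may be read conditionally on baseline covariates. We write $b^+=\max(b,0)$.

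**Assumption 1 (Limited follow-up).** $T\perp C\mid(A,Z)$, and for some $\tau>0$, $P(C\ge\tau\mid A,Z)>0$ almost surely.

This assumption determines the conditional hazard of $T$ before $\tau$, and hence the law of $(A,Z,\min(T,\tau))$. The probability of an event before $\tau$ may be arbitrarily small.

With $U$ denoting the unmeasured confounders, the model of Bu et al. (2025) is

$$
\mathbb E(\log T\mid A,Z,U)=\beta A+\alpha(Z)+\omega_T(U),\qquad \mathbb E(A\mid Z,U)=\gamma(Z)+\omega_A(U),\qquad U\perp Z. \tag{1}
$$

We study the structural transformation model

$$
H_Z(T)=\beta A+W,\qquad A=V+G. \tag{2}
$$

Each $H_z$ is an unknown *transformation*, meaning a continuously differentiable bijection from $(0,\infty)$ to $\mathbb R$ with positive derivative. Potential event times satisfy $H_Z\{T(a)\}=\beta a+W$.

The unobserved variables $V$ and $W$ carry the confounding. For example, $V=\omega_A(U)$ and $W=\omega_T(U)+\epsilon$. The unobserved variable $G$ is the rest of the exposure, and its law may depend on genotype in any way. The dependence of $H_z$ on $z$ is a direct effect of the instruments, which may vary over time.

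**Assumption 2 (Structural conditions).** (i) $(V,W)\perp(G,Z)$. (ii) $A$ is bounded below. (iii) The conditional law of $W$ given $V$ has support $\mathbb R$ almost surely.

Part (i) is the distributional counterpart of (1). Part (ii) holds for any nonnegative exposure, such as body mass index. Part (iii) holds whenever $W$ contains an independent normal, logistic or extreme-value error.

Three submodels are of particular interest.

- **AFT:** $H_z(t)=\log t-\alpha(z)$, with the law of $(V,W)$ unspecified.
- **Cox:** $W=\omega+\epsilon$, where $\epsilon\perp(\omega,V)$, $P(\epsilon\le x)=1-\exp(-e^x)$ and $\mathbb E e^{-\omega}<\infty$. The hazard given $(A,Z,\omega)$ is $\lambda_Z(t)e^{-\beta A-\omega}$. The baseline hazards $\lambda_z$ and the law of $(\omega,V)$ are unspecified.
- **Proportional odds:** the same, with $\epsilon$ standard logistic.

In the general model, $(H_z,\beta,W)$ can be multiplied by a positive constant without changing anything. Its causal content is the map

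$$
T(a+\Delta)=H_Z^{-1}\big[H_Z\{T(a)\}+\beta\Delta\big]. \tag{3}
$$

For $\beta\neq0$, this map is determined by $H_z/\beta$ up to an additive constant.

## 3 Identification under the Structural Transformation Model

### 3.1 Mean restrictions under limited follow-up

**Theorem 1.** *Suppose that (1) holds, $A$ is bounded and $T\perp C\mid(A,Z)$. Suppose that for some $\bar\tau<\infty$, $C\le\bar\tau$ and $P(T>\bar\tau\mid A,Z,U)>0$ almost surely. Then for every $b\in\mathbb R$ there is a distribution satisfying these conditions with causal effect $b$, the same law of $(A,Z,U)$, and the same law of $(Y,\delta,A,Z)$.*

This holds however strong the heteroscedasticity is. A valid confidence set in model (1) must therefore cover every real number with at least the nominal probability.

Assumption 2 does not repair the usual covariance argument when it is applied to truncated times. In the AFT model with $\beta=0$,

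$$
\operatorname{Cov}\{A,\log\min(T,\tau)\mid Z=z\}=\operatorname{Cov}[V,\min\{W,\log\tau-\alpha(z)\}].
$$

The right side generally varies with the direct effect $\alpha(z)$, so it can produce a spurious causal effect.

### 3.2 The pair sum as an instrument

Label two genotypes 0 and 1. Draw independent subjects from them, mark the second by a prime, and put $S=A+A'$.

**Lemma 1.** *Under Assumption 2(i), $(W,W',S)$ and $(W',W,S)$ have the same law.*

*Proof.* The pairs $(V,W)$ and $(V',W')$ are independent, identically distributed, and independent of $(G,G')$. Exchanging them leaves $S=V+V'+G+G'$ unchanged. ∎

Thus the error in the differenced equation

$$
H_0(T)-H_1(T')=\beta(A-A')+(W-W')
$$

is symmetric about zero given $S$. In this sense $S$ is a valid instrument for $A-A'$. Heteroscedasticity makes it relevant, since

$$
\operatorname{Cov}(A-A',S)=\operatorname{Var}(A\mid Z=0)-\operatorname{Var}(A\mid Z=1).
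$$

A bound on $S$ also bounds both exposures, which lets us use the restriction under censoring. Let $a_z$ be the lower endpoint of the support of $A$ given $Z=z$. A *candidate* $\vartheta=(b,h_0,h_1)$ consists of a real number and two transformations. Define

$$
\Psi(w,s;\vartheta)=P\{h_0(T)-bA\le w,\ S\le s\}-P\{h_1(T')-bA'\le w,\ S\le s\},
$$

$$
w^*=\min_{z=0,1}\{h_z(\tau)-ba_z\},\qquad \mathcal R(\vartheta)=\{(w,s):w+b^+(s-a_0-a_1)<w^*\}.
$$

On $\{S\le s\}$ we have $bA\le ba_0+b^+(s-a_0-a_1)$, and similarly for $A'$. For $(w,s)\in\mathcal R(\vartheta)$, the two events in $\Psi$ therefore imply $T<\tau$ and $T'<\tau$ respectively. Under Assumption 1,

$$
\Psi(w,s;\vartheta)=0\quad\text{for all }(w,s)\in\mathcal R(\vartheta) \tag{4}
$$

is then a restriction on the observed law. By Lemma 1, it holds for the parameters of every structure that satisfies Assumptions 1–2 and generates that law.

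### 3.3 Identification from an arbitrary follow-up window

By independence, $V$ and $G$ are bounded below. Move a constant between them so that the support of $V$ starts at zero. Let $\nu_z$ be the law of $G-a_z$ given $Z=z$; its support also starts at zero. Put

$$
p=\sup\{x\ge0:\ \nu_1=c\,\nu_0\text{ on }[0,x)\text{ for some }c>0\}.
$$

The number $p$ is determined by the observed law. Indeed, the law of $A-a_z$ is $\nu_z$ convolved with the law of $V$, and lower support endpoints of signed measures on a half-line add under convolution (Titchmarsh, 1926). So $p$ is unchanged if $\nu_z$ is replaced by the law of $A-a_z$. In particular, $p=\infty$ exactly when the two exposure distributions are translates.

Let $m=\nu_0+\nu_1$ and $L=d\nu_1/dm$. When $p>0$, $L$ equals a constant $\ell$ on $[0,p)$.

**Assumption 3 (No oscillation).** For some version of $L$ and some $\eta>0$: if $p=0$, then $L$ is monotone on $[0,\eta)$; if $0<p<\infty$, then $L-\ell$ does not change sign on $[p,p+\eta)$.

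This holds whenever the $\nu_z$ have densities with a piecewise monotone ratio. The leading example is $G=\gamma(Z)+\sigma(Z)\varepsilon$, with $\sigma(0)\ne\sigma(1)$ and the support of $\varepsilon$ starting at zero. If $\varepsilon$ has a density $f$ with $xf'(x)/f(x)$ strictly monotone near zero, then $p=0$ and Assumption 3 holds. Gamma, Weibull, lognormal and truncated normal errors all have this property.

Define $\tau_0,\tau_1$ by

$$
H_z(\tau_z)-\beta a_z=\min_{j=0,1}\{H_j(\tau)-\beta a_j\}.
$$

One of these times equals $\tau$. The other is the time at which the higher-risk genotype reaches the same level of risk, at minimal exposure.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $(b,h_0,h_1)$ be any candidate satisfying (4).*

*(i) If $p<\infty$, then $\operatorname{sign}b=\operatorname{sign}\beta$. In particular, $b=0$ if and only if $\beta=0$.*

*(ii) If $p=0$ and $\beta\ne0$, there is a constant $c$ such that*

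$$
h_z(t)/b=H_z(t)/\beta+c\qquad(0<t<\tau_z,\ z=0,1).
$$

*Hence the causal map (3) is identified, for every $\Delta$, between times in $(0,\tau_z)$.*

*(iii) If $0<p<\infty$ and $t,t'<\tau_z$, then $h_z(t')-h_z(t)=bp$ if and only if $H_z(t')-H_z(t)=\beta p$. Hence (3) is identified on that window for $\Delta=p$.*

*(iv) If $p=\infty$, every real number is the causal coefficient of a structure that satisfies the assumptions and has the same law of $(A,T)$ in both genotypes.*

Part (iii) cannot be extended to all $\Delta$. Take $\beta=1$ and $G=G_0+ZB$, where $G_0$ is uniform on $[0,1]$ and $B$ is Bernoulli$(1/2)$, independent of each other and of $(V,W,Z)$. Then $p=1$. With $\psi(y)=y+\sin(2\pi y)/(4\pi)$,

$$
\psi\{H_Z(T)\}=A+\{\psi(V+G_0+W)-V-G_0\}.
$$

This is a second structure, with transformations $\psi\circ H_z$ and exposure components $V+G_0$ and $ZB$. It generates the same data and has different effects for fractional $\Delta$.

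In the three standard submodels this ambiguity disappears, and the scale of $\beta$ is identified too.

**Corollary 1.** *Suppose that Assumptions 1–2 hold, and that Assumption 3 holds for each pair of genotypes. In each of the AFT, Cox and proportional odds models, and for every $\tau>0$, $\beta$ is identified if and only if the laws of $A$ given $Z=z$ are not all translates of one another.*

In particular, it is enough that two genotypes have different exposure variances.

## 4 Estimation

For estimation we assume that censoring is independent of $(T,A)$ within each genotype. In a sample from one genotype, let $\hat S_T$ be the Kaplan–Meier estimator and let $r(t)=\sum_i1\{Y_i\ge t\}$. We estimate $\mathbb E[f(T,A)1\{T<\tau\}]$ by the Kaplan–Meier integral (Stute, 1993)

$$
\hat Pf=\sum_i\delta_i1\{Y_i<\tau\}\frac{\hat S_T(Y_i-)}{r(Y_i)}f(Y_i,A_i).
$$

### 4.1 Unknown transformations

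Let $\hat P_z$ be this integral in genotype $z$, and let $\hat F_z$ be the empirical distribution function of the exposure there. Put

$$
\hat\Psi(w,s;\vartheta)=\hat P_0\big[1\{h_0(T)-bA\le w\}\hat F_1(s-A)\big]-\hat P_1\big[1\{h_1(T)-bA\le w\}\hat F_0(s-A)\big].
$$

The weight $\kappa=\min[1,\{w^*-w-b^+(s-a_0-a_1)\}^+]$ is positive exactly on $\mathcal R(\vartheta)$. Let $\hat\kappa$ be the same weight with each $a_z$ replaced by the sample minimum $\hat a_z$. Fix a probability measure $\Pi$ with a positive density on $\mathbb R^2$. We define $\hat\vartheta$ as a minimizer of

$$
\hat M(\vartheta)=\int\hat\kappa\,\hat\Psi^2\,d\Pi
$$

over a set $\Theta$ of candidates.

### 4.2 The AFT model with many weak instruments

Suppose that there are $K$ genotypes, with unrestricted direct effects $\alpha_k$. Write $\mathbb E_k$ for expectation given $Z=k$. Fix a smooth function $\phi$ that equals 1 on $(-\infty,-1]$, equals 0 on $[0,\infty)$, and has negative derivative in between. For a small level $\pi_0>0$, define $q_k(b)$ by

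$$
\mathbb E_k\,\phi\{\log T-bA-q_k(b)\}=\pi_0 .
$$

This smoothed quantile absorbs the direct effect. Next define $\zeta_k(b)\in L^2[-1,0]$ by

$$
\zeta_k(b)(\theta)=\frac{\mathbb E_k[e^{\theta A}\phi\{\log T-bA-q_k(b)\}]}{\mathbb E_k e^{\theta A}}. \tag{5}
$$

At $b=\beta$ the factor $\mathbb E_ke^{\theta G}$ cancels, so $\zeta_k(\beta)$ is the same for all $k$. This is a Laplace transform version of Lemma 1.

Split each genotype into halves $j=1,2$. In each half, estimate $q_k$ and the numerator of (5) by Kaplan–Meier integrals, and the denominator by a sample mean. Call the result $\hat\zeta_k^j(b)$, and set it to zero if the equation for $q_k$ has no unique root. With $\langle\cdot,\cdot\rangle$ the inner product of $L^2[-1,0]$, put

$$
\hat Q_k(b)=\Big\langle\hat\zeta_k^1(b)-\frac1K\sum_l\hat\zeta_l^1(b),\ \hat\zeta_k^2(b)-\frac1K\sum_l\hat\zeta_l^2(b)\Big\rangle,\qquad \hat Q=\sum_k\hat Q_k .
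$$

Let $\hat\beta$ minimize $\hat Q$ over a compact interval $\mathcal B$, and let

$$
\widehat{\mathrm{se}}=\Big\{\sum_k\hat Q_k'(\hat\beta)^2\Big\}^{1/2}\Big/\hat Q''(\hat\beta).
$$

As in split-sample instrumental variable estimation (Angrist and Krueger, 1995), the use of independent halves removes the squared-noise term that causes many-instrument bias.

## 5 Asymptotic Properties

Subjects are independent, and we condition on their genotypes. Below, $c$ and $c'$ are positive constants that do not depend on the sample size and may change between occurrences.

**Assumption 4 (Regularity).** (i) $C\perp(T,A)\mid Z$ and $P(C\ge\tau\mid Z)\ge c$. (ii) Given $V=v$, $W$ has a continuous density $f_W(\cdot\mid v)$. Uniformly in $v$, this density is bounded above, and is bounded away from zero on compact sets.

### 5.1 Unknown transformations

**Theorem 3.** *Suppose that Assumptions 2–4 hold and that both genotypes have sample sizes of order $n$. Let $\Theta$ contain the true candidate and be compact under convergence of $b$ and locally uniform convergence of $h_0,h_1$.*

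*(i) The distance from $\hat\vartheta$ to the set of solutions of (4) in $\Theta$ tends to zero in probability. In particular, if $p=0$ and $\beta\ne0$, then for $t,t'<\tau_z$,*

$$
\{\hat h_z(t')-\hat h_z(t)\}/\hat b\xrightarrow{P}\{H_z(t')-H_z(t)\}/\beta .
$$

*(ii) Suppose also that $p=0$ and $|\beta|=1$. Let $\Theta$ consist of $b=\pm1$ and $h_z=h_z^0+\sum_{l=1}^d\lambda_lB_{lz}$, with $\lambda$ in a compact subset of $\mathbb R^d$ and each $B_{lz}$ continuously differentiable. Suppose that for no $v\neq0$ does $\sum_lv_lB_{lz}$ equal one common constant on $(0,\tau_z)$ for both $z$. Then $\hat\lambda-\lambda_0=O_p(n^{-1/2})$, where $\lambda_0$ is the true value.*

The proof of Theorem 2 examines exposures near their lower endpoint. Part (ii) shows that this does not force a slow rate in finite-dimensional families such as splines.

### 5.2 Many weak invalid instruments

We now let $K\geq2$ and the genotype-specific parameters vary with $n$.

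**Assumption 5 (Many weak instruments).**

(i) In genotype $k$, $\log T=\beta A+\alpha_k+W$ and $A=\gamma_k+V+\sigma_k\varepsilon$. The variable $\varepsilon$ is independent of $(V,W,Z)$, and its support is an infinite set. The law of $(V,W,\varepsilon)$ is fixed.

(ii) $0\le A\le\bar a$, $|\alpha_k|\le c'$, $c\le\sigma_k\le c'$, and $\beta$ is a fixed interior point of $\mathcal B$.

(iii) Each half-sample has size between $N$ and $c'N$.

(iv) For all $k$ and all $b\in\mathcal B$, $2\pi_0\le\mathbb E_k\phi(\log T-bA-\log\tau+b^+\bar a)$.

Condition (iv) ensures that (5) involves only events before $\tau$. By Assumption 4(ii), a fixed $\pi_0>0$ satisfying it exists for every $\tau>0$. We measure the strength of the instruments by

$$
\mu_n^2=N\sum_k(\sigma_k-\bar\sigma)^2,
$$

where $\bar\sigma$ is the average of the $\sigma_k$. This quantity has the order of $n\operatorname{Var}\{\sigma(Z)\}$.

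**Proposition 1.** *Under Assumptions 2, 4 and 5, for all $b\in\mathcal B$ and all $k,l$,*

$$
\|\zeta_k(b)-\zeta_l(b)\|\ge c\,|b-\beta|\,|\sigma_k-\sigma_l| .
$$

Global identification strength therefore follows from heteroscedasticity alone. No separate rank condition is needed.

**Theorem 4.** *Suppose that Assumptions 2, 4 and 5 hold, $K^2/n\to0$ and $\mu_n^4/K\to\infty$. Then*

$$
\hat\beta-\beta=O_p\big(\mu_n^{-1}+\sqrt K\,\mu_n^{-2}\big).
$$

*If also $\max_k(\sigma_k-\bar\sigma)^2/\sum_k(\sigma_k-\bar\sigma)^2\to0$, then*

$$
(\hat\beta-\beta)/\widehat{\mathrm{se}}\xrightarrow{d}N(0,1).
$$

The two terms in the rate correspond to the two variance components of Newey and Windmeijer (2009). The length of follow-up affects only the constants. For fixed $K$ and fixed heteroscedasticity, the rate is $n^{-1/2}$.

Our moments are not orthogonal to the censoring law, so estimating that law affects the variance, as in Bu et al. (2025). Because it is estimated within each half-sample, $\widehat{\mathrm{se}}$ includes this contribution automatically.

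## 6 Discussion

Under limited follow-up, mean restrictions leave the causal effect undetermined. Independence of the confounders from the genotype-dependent part of the exposure identifies it, on an unknown time scale and with time-varying direct effects.

This independence is a substantive assumption. It excludes interactions between genotype and confounders in the exposure equation. The lower bound on the exposure excludes exactly Gaussian exposure errors. We have also assumed observation from the time origin, without left truncation or competing risks.

Three questions remain. We have no convergence rate for infinite-dimensional transformations. We make no efficiency claim, and the constants in Theorem 4 can be large when events are rare. Finally, $K$ counts distinct genotypes, because the direct effect is unrestricted. Using hundreds of variants jointly would require further structure, such as additive direct effects.

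# Supplementary Material

## S1 Proof of Theorem 1

We may take $C$ independent of $(T,U)$ given $(A,Z)$, since this changes neither the law of $(T,A,Z,U)$ nor the observed law. Let $\varpi=P(T>\bar\tau\mid A,Z,U)$. Choose $c_b$ so that $(b-\beta)A+c_b\ge0$, and put

$$
\log T^*=\log T+1\{T>\bar\tau\}\,\frac{(b-\beta)A+c_b}{\varpi}.
$$

Then $T^*=T$ when $T\le\bar\tau$, and $T^*>\bar\tau$ otherwise. The observed data are unchanged, and $T^*\perp C\mid(A,Z)$. Moreover,

$$
\mathbb E(\log T^*\mid A,Z,U)=bA+\{\alpha(Z)+c_b\}+\omega_T(U),
$$

which is (1) with effect $b$. The quantities $\operatorname{Var}(A\mid Z)$ and $\operatorname{Cov}(A,\log T-\beta A\mid Z)$, on which Bu et al. (2025) impose their remaining identification conditions, are unchanged when $(T,\beta)$ is replaced by $(T^*,b)$. ∎

## S2 Proofs of Theorem 2 and Corollary 1

Let $\Gamma(y\mid v)=P(W\le y\mid V=v)$, which is strictly increasing in $y$. Define

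$$
\chi_z(w)=H_z\{h_z^{-1}(w+ba_z)\}-\beta a_z,\qquad y_z(w,r)=\chi_z(w+br)-\beta r .
$$

Each $\chi_z$ is continuously differentiable with positive derivative. In genotype $z$, model (2) gives

$$
h_z(T)-bA\le w\iff W\le y_z(w,A-a_z).
$$

Write $g=G-a_0\sim\nu_0$ and $g'=G'-a_1\sim\nu_1$. For $x>0$, let $I_x=1\{V+V'+g+g'\le x\}$. The four summands are independent and have zero in their supports, so $\mathbb EI_x>0$. Condition on them, and exchange $V$ and $V'$ in the second term of $\Psi$. This gives

$$
\Psi(w,a_0+a_1+x)=\mathbb E\Big[I_x\big\{\Gamma(y_0(w,V+g)\mid V)-\Gamma(y_1(w,V+g')\mid V)\big\}\Big]. \tag{S1}
$$

By (4), this vanishes whenever $w+b^+x<w^*$.

**Step 1: $\chi_0=\chi_1$ on $(-\infty,w^*]$.** Suppose that $\chi_0(w)>\chi_1(w)$ for some $w<w^*$. For small $x$, continuity gives $y_0(w,r)>y_1(w,r')$ for all $r,r'\in[0,x]$. Then (S1) is strictly positive, a contradiction. The opposite inequality is excluded in the same way, and continuity gives equality at $w^*$.

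Write $\chi$ for the common function. When $w+b^+x<w^*$, the functions $y_0(w,\cdot)$ and $y_1(w,\cdot)$ agree on $[0,x]$. Write $y(w,\cdot)$ for both.

The points $w_z=h_z(\tau)-ba_z$ have minimum $w^*$ and satisfy $\chi_z(w_z)=H_z(\tau)-\beta a_z$. Hence $\chi(w^*)=\min_z\{H_z(\tau)-\beta a_z\}$, and

$$
h_z(t)-ba_z<w^*\iff t<\tau_z. \tag{S2}
$$

**Step 2: symmetrization.** Fix $(w,x)$ with $w+b^+x<w^*$, and let

$$
J(u,u')=\mathbb E\Big[1\{V+V'\le x-u-u'\}\big\{\Gamma(y(w,V+u)\mid V)-\Gamma(y(w,V+u')\mid V)\big\}\Big].
$$

Then (S1) equals $\iint J\,d\nu_0\,d\nu_1$. Now $J$ is antisymmetric, $d\nu_1=L\,dm$ and $d\nu_0=(1-L)\,dm$. Therefore

$$
0=\iint_{u<u',\ u+u'\le x}J(u,u')\{L(u')-L(u)\}\,m(du)\,m(du'). \tag{S3}
$$

**Step 3: the case $p=0$.** Suppose that $b\chi'(w)\ne\beta$ for some $w<w^*$. For small $x<\eta$, the function $y(w,\cdot)$ is strictly monotone on $[0,x]$. Thus $J(u,u')$ has one sign for $u<u'$, and is nonzero when also $u+u'<x$.

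By Assumption 3, $L(u')-L(u)$ also has one sign. Since $p=0$, $L$ is not $m$-almost everywhere constant on $[0,x/2)$. The integrand in (S3) therefore has one sign and is nonzero on a set of positive measure. This is a contradiction, so

$$
b\chi'(w)=\beta\qquad(w<w^*). \tag{S4}
$$

Since $\chi'>0$, the signs of $b$ and $\beta$ agree. If $\beta\ne0$, then $\chi$ is affine with slope $\beta/b$. Substituting $w=h_z(t)-ba_z$ and using (S2) proves (ii).

**Step 4: the case $0<p<\infty$.** Suppose that $y(w,0)\ne y(w,p)$ for some $w$ with $w+b^+p<w^*$. Take $x=p+\eta'$, where $0<\eta'<\min(\eta,p)$ is small.

The integrand in (S3) can be nonzero only if $u'\ge p$, and then $u\le\eta'<p$. On the event in the definition of $J$, we have $V+u\in[0,\eta']$ and $V+u'\in[p,p+\eta']$. By continuity of $y$, $J$ has one sign at these points, and is nonzero when $u+u'<x$.

Also $L(u')-L(u)=L(u')-\ell$ has one sign. By the definition of $p$, it is nonzero on a subset of $[0,\eta'/2)\times[p,p+\eta'/2)$ of positive measure. This contradicts (S3).

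Hence $\chi(w+bp)=\chi(w)+\beta p$ whenever $w+b^+p<w^*$. Because $\chi$ is strictly increasing, the signs of $b$ and $\beta$ agree, which completes (i). The identity can be rewritten as

$$
\chi(w-|b|p)=\chi(w)-|\beta|p\qquad(w<w^*). \tag{S5}
$$

Together with (S2) and the injectivity of $\chi$, this proves (iii).

**Step 5: the case $p=\infty$.** Here $\nu_0=\nu_1$, so $(A-a_Z,W)$ is independent of $Z$. For any $b$, put

$$
\tilde V=A-a_Z,\quad \tilde G=a_Z,\quad \tilde W=W+(\beta-b)\tilde V,\quad h_z=H_z+(b-\beta)a_z .
$$

Then $h_Z(T)=bA+\tilde W$ and $A=\tilde V+\tilde G$. The law of $W$ given $\tilde V$ is a mixture of the laws $\Gamma(\cdot\mid v)$, so it has full support. Assumption 2 follows, and Assumption 3 is vacuous. This proves (iv). ∎

**Proof of Corollary 1.** Suppose that some pair of genotypes has $p<\infty$. Consider another structure in the same submodel with the same observed law. We claim that $\chi(w)/w\to1$ as $w\to-\infty$.

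In the AFT model, $\chi(w)-w$ is constant. In the other two models, the distribution function $F_\epsilon$ of $\epsilon$ satisfies $F_\epsilon(x)\le e^x$ and $F_\epsilon(x)/e^x\to1$ as $x\to-\infty$. By dominated convergence, as $t\downarrow0$,

$$
e^{-H_z(t)}P(T\le t,\ A\le a_z+1\mid Z=z)\to\mathbb E[e^{-\beta A-\omega}1\{A\le a_z+1\}\mid Z=z]\in(0,\infty).
$$

The same argument applies to $h_z$, with the same observable probability. So $H_z(t)-h_z(t)$ has a finite limit, and the claim follows. If $\beta=0$, then $b=0$ by Theorem 2(i). Otherwise (S4) or (S5) gives $\chi(w)/w\to\beta/b$, so $b=\beta$.

Conversely, suppose that all the exposure laws are translates. Apply Step 5 to all genotypes at once. The construction preserves the AFT model. In the other two models it replaces $\omega$ by $\omega+(\beta-b)\tilde V$. Since $\tilde V\ge0$, the frailty mean stays finite for every $b<\beta$. ∎

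## S3 Proof of Theorem 3

We first record two properties of Kaplan–Meier integrals. Consider $N$ subjects from one genotype, with $T$ continuous, $P(T\ge\tau)\ge c$, and Assumption 4(i) in force. Let $S_T(t)=P(T\ge t)$ and $S_C(t)=P(C\ge t)$. Put

$$
Pf=\mathbb E[f(T,A)1\{T<\tau\}],\qquad \tilde Pf=\frac1N\sum_i\frac{\delta_i1\{Y_i<\tau\}f(Y_i,A_i)}{S_C(Y_i)} .
$$

Thus $\tilde Pf$ is an average of independent terms with mean $Pf$.

**Lemma 2.** *For each fixed $j\ge1$,*

$$
\mathbb E\sup_{|f|\le1}|\hat Pf-\tilde Pf|^j=O(N^{-j/2}),\qquad \sup_{|f|\le1}|\mathbb E\hat Pf-Pf|=O(e^{-cN}).
$$

*Proof.* Comparing the weights gives

$$
|\hat Pf-\tilde Pf|\le c'\sup_{t<\tau}\big\{|\hat S_T(t)-S_T(t)|+|r(t)/N-S_T(t)S_C(t)|\big\}
$$

when the supremum is smaller than a fixed constant. Otherwise the inequality holds because the left side is bounded. The first claim follows from the Dvoretzky–Kiefer–Wolfowitz inequality and its Kaplan–Meier version (Bitouzé et al., 1999). The latter gives $P(\sqrt N\sup_{t<\tau}|\hat S_T-S_T|>x)\le c'e^{-cx^2}$ here.

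For the second claim, use the filtration that reveals $A_i$ only when subject $i$ is observed to fail. Let $\bar f(t)=\mathbb E(f\mid T=t)$, and let $\Lambda$ be the cumulative hazard of $T$. The process $\sum_i\delta_i1\{Y_i\le t\}f(Y_i,A_i)$ has compensator $\int_0^tr\bar f\,d\Lambda$. Hence

$$
\mathbb E\hat Pf-Pf=\int_0^\tau\big(\mathbb E[\hat S_T(t-)1\{r(t)>0\}]-S_T(t)\big)\bar f(t)\,d\Lambda(t).
$$

The bias of $\hat S_T(t-)$ is at most $P\{r(t)=0\}$ (Fleming and Harrington, 1991, Section 3.2), and this probability is $O(e^{-cN})$. ∎

**Proof of (i).** Let $\Psi^\tau$ be $\Psi$ with its two events intersected with $\{T<\tau\}$ and $\{T'<\tau\}$ respectively.

By Assumption 4(ii), the indicator $1\{h_z(T)-bA\le w\}$ is almost surely continuous at each point of the compact set $\Theta\times[-\infty,\infty]$. These indicators therefore have finite $L^1$ bracketing numbers. So do their products with the functions $F_{1-z}(s-A)$, where $F_z$ is the distribution function of the exposure in genotype $z$. The Glivenko–Cantelli theorem and Lemma 2 give $\sup|\hat\Psi-\Psi^\tau|=o_p(1)$.

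Where $\hat\kappa>0$, the argument preceding (4) applies to exposures that are at least the sample minima. Hence, at such points,

$$
|\Psi^\tau-\Psi|\le2\sum_zF_z(\hat a_z-)=O_p(n^{-1}).
$$

Also $\hat\kappa\to\kappa$ uniformly. Thus $\hat M$ converges uniformly in probability to $M=\int\kappa\Psi^2d\Pi$, which is continuous on $\Theta$.

The function $\Psi$ is right-continuous in $(w,s)$, and $\mathcal R(\vartheta)$ is open. So $M(\vartheta)=0$ exactly when (4) holds. Compactness and Theorem 2 prove (i).

**Proof of (ii).** By (i) and Theorem 2, $\hat\lambda\to\lambda_0$ in probability and $P(\hat b=\beta)\to1$. The indicators now form a Vapnik–Chervonenkis class, so $\sup|\hat\Psi-\Psi^\tau|=O_p(n^{-1/2})$.

Let $\dot\Psi$ be the gradient of $\Psi$ in $\lambda$ at the truth. For $v\in\mathbb R^d$, put $e_z(w)=\sum_lv_lB_{lz}\{H_z^{-1}(w+\beta a_z)\}$. Differentiating (S1) gives

$$
v^\top\dot\Psi=\mathbb E\Big[I_x\,f_W(w\mid V)\big\{e_1(w+\beta(V+g'))-e_0(w+\beta(V+g))\big\}\Big].
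$$

Suppose that this vanishes almost everywhere on the true region $\mathcal R$. By right-continuity, it vanishes everywhere there. Steps 1–3 of Section S2 then apply with $\Gamma(y\mid V)$ replaced by the strictly increasing function $f_W(w\mid V)y$, and $y_z(w,r)$ replaced by $e_z(w+\beta r)$. They show that $e_0=e_1$ and $\beta e_0'=0$ on $(-\infty,w^*)$. The condition on the basis forces $v=0$.

Therefore $\int_{\mathcal K}\dot\Psi\dot\Psi^\top d\Pi$ is positive definite for some compact $\mathcal K\subset\mathcal R$. By Fatou's lemma and compactness of the unit sphere, $\int_{\mathcal K}\Psi^2d\Pi\ge c\|\lambda-\lambda_0\|^2$ near $\lambda_0$. With probability tending to one, the weight $\hat\kappa$ at $\hat\vartheta$ is bounded away from zero on $\mathcal K$. Writing $\vartheta_0$ for the truth, we obtain

$$
c\|\hat\lambda-\lambda_0\|^2\le\hat M(\hat\vartheta)+O_p(n^{-1})\le\hat M(\vartheta_0)+O_p(n^{-1})=O_p(n^{-1}).\qquad∎
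$$

## S4 Proof of Proposition 1

The variables $V$ and $\varepsilon$ are bounded. Shift them so that their supports start at zero. Put $d=\beta-b$ and, for all real $\theta$,

$$
\Phi_\theta(x)=\frac{\mathbb E[e^{\theta V}\phi(W+dV+x)]}{\mathbb Ee^{\theta V}} .
$$

Tilting $V$ does not change the law of $W$ given $V$. Assumption 4(ii) therefore gives

$$
c\le-\Phi_\theta'(x)\le c' \tag{S6}
$$

for bounded $(d,x)$, uniformly in $\theta\in\mathbb R$.

Let $\mathbb E^\theta$ denote expectation after tilting the law of $\varepsilon$ by $e^{\theta\sigma\varepsilon}$. Define $q=q(d,\sigma)$ by $\mathbb E\Phi_0(d\sigma\varepsilon-q)=\pi_0$. Then $q_k(b)=q(d,\sigma_k)+d\gamma_k+\alpha_k$, and $\zeta_k(b)=\zeta(d,\sigma_k)$, where

$$
\zeta(d,\sigma)(\theta)=\mathbb E^\theta\,\Phi_\theta(d\sigma\varepsilon-q).
$$

This function is smooth in $(d,\sigma)$ and involves neither $\alpha_k$ nor $\gamma_k$.

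Implicit differentiation gives $\partial_\sigma q=d\,\bar\varepsilon$, where, by (S6),

$$
\bar\varepsilon=\frac{\mathbb E[\varepsilon\,\Phi_0'(d\sigma\varepsilon-q)]}{\mathbb E\,\Phi_0'(d\sigma\varepsilon-q)}\ge c .
$$

Consequently $\partial_\sigma\zeta(d,\sigma)(\theta)=d\,\rho(d,\sigma,\theta)$, where

$$
\rho=\theta\operatorname{Cov}^\theta\Big\{\varepsilon,\int_0^{\sigma\varepsilon}\Phi_\theta'(d\,u-q)\,\mathrm du\Big\}+\mathbb E^\theta\big[-\Phi_\theta'(d\sigma\varepsilon-q)(\bar\varepsilon-\varepsilon)\big].
$$

This expression is continuous, including at $d=0$.

Let $\bar m(t)=\mathbb E(\varepsilon e^{t\varepsilon})/\mathbb Ee^{t\varepsilon}$. The function $\bar m$ is increasing and tends to zero as $t\to-\infty$. Its derivative is the tilted variance. The integral inside the covariance is a Lipschitz function of $\varepsilon$, so (S6) gives

$$
\rho(d,\sigma,\theta)\ge c-c'\bar m(\sigma\theta)-c'|\theta|\,\bar m'(\sigma\theta).
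$$

For $t>0$,

$$
\frac1t\int_{-2t}^{-t}|\theta|\,\bar m'(\sigma\theta)\,\mathrm d\theta\le\frac2\sigma\,\bar m(-\sigma t).
$$

Hence, for one sufficiently large $t$, the integral of $\rho$ over $\theta\in[-2t,-t]$ is positive for all $(d,\sigma)$ in the compact parameter set. The same is then true of

$$
\mathcal D(d,\sigma,\sigma')(\theta)=\int_0^1\rho\{d,\sigma'+u(\sigma-\sigma'),\theta\}\,\mathrm du .
$$

The function $\mathcal D$ is holomorphic in $\theta$ on a strip around the real axis. Indeed, $V$ and $\sigma\varepsilon$ are bounded, so the denominators $\mathbb Ee^{\theta V}$ and $\mathbb Ee^{\theta\sigma\varepsilon}$ have positive real part on a fixed strip. Since $\mathcal D$ is not identically zero, it is nonzero as an element of $L^2[-1,0]$. By continuity and compactness, its norm is bounded away from zero. The proposition follows from

$$
\zeta_k(b)-\zeta_l(b)=d\,(\sigma_k-\sigma_l)\,\mathcal D(d,\sigma_k,\sigma_l).\qquad∎ \tag{S7}
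$$

## S5 Proof of Theorem 4

Since $n\asymp KN$, we have $K=o(N)$. In this section primes denote derivatives in $b$.

### S5.1 Expansion within a genotype

Write $\zeta_*$ for the common value of the $\zeta_k(\beta)$, which is a positive function. For $a\in L^2[-1,0]$, put

$$
\psi_{a,\sigma}(x)=\int_{-1}^0\frac{a(\theta)\zeta_*(\theta)e^{\theta x}}{\mathbb Ee^{\theta(V+\sigma\varepsilon)}}\,\mathrm d\theta,\qquad \mathcal V(a,\sigma)=\operatorname{Var}\psi_{a,\sigma}(V+\sigma\varepsilon).
$$

The function $\mathcal V$ is continuous, and it is positive for $a\ne0$. To see the latter, suppose that $\mathcal V(a,\sigma)=0$. The entire function $\psi_{a,\sigma}$ is then constant on a bounded infinite set, and so is constant everywhere. Differentiating and using uniqueness of Laplace transforms gives $a=0$.

**Lemma 3.** *Each $\hat\zeta_k^j$ can be modified on an event of probability $O(1/N)$, determined by its own half-sample, so that*

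$$
\hat\zeta_k^j=\zeta_k+B_k^j+\xi_k^j,
$$

*with $B_k^j$ nonrandom and $\mathbb E\xi_k^j=0$. Uniformly in $k$ and $j$, for $0\le l\le3$,*

$$
\sup_b\|\partial_b^lB_k^j\|=O(N^{-1}),\qquad \mathbb E\sup_b\|\partial_b^l\xi_k^j\|^4=O(N^{-2}),
$$

*and*

$$
\operatorname{Var}\langle a,\xi_k^j(\beta)\rangle\ge c\,\mathcal V(a,\sigma_k)/N-c'\|a\|^2/N^2. \tag{S8}
$$

*Proof.* Let $\eta_0=\pi_0/\|\phi'\|_\infty$. By Assumption 5(iv), $q_k(b)+\eta_0\le\log\tau-b^+\bar a$. Thus, for $|q-q_k(b)|\le\eta_0$, the function $\phi(\log T-bA-q)$ and all its derivatives vanish on $\{T\ge\tau\}$.

On this range, let $\mathcal M(b,q,\theta)$ collect $\mathbb E_ke^{\theta A}$, the function $\mathbb E_k[e^{\theta A}\phi(\log T-bA-q)]$, and its derivatives in $(b,q)$ up to order four. Let $\hat{\mathcal M}$ be the estimate, and put $\mathcal E=\sup|\hat{\mathcal M}-\mathcal M|$. The integrands are bounded and Lipschitz in three bounded parameters. Lemma 2 and the maximal inequality for such classes give $\mathbb E\mathcal E^4=O(N^{-2})$.

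The left side of the estimated equation for $q_k$ is nondecreasing in $q$. By (S6), its population derivative is bounded away from zero on the range above. So if $\mathcal E\le\eta_1$, for a small constant $\eta_1$, it has a unique root $\hat q(b)$, which is smooth in $b$. By Taylor's theorem, $\hat q-q_k$ is a bounded multiple of one component of $(\hat{\mathcal M}-\mathcal M)(b,q_k,0)$, plus $O(\mathcal E^2)$.

By implicit differentiation, $\partial_b^l\zeta_k$ is a rational function of the components of order at most three of $\mathcal M(b,q_k,\theta)$ and $\mathcal M(b,q_k,0)$. Its denominators are bounded away from zero. The same formula holds for the estimates. For these components,

$$
\hat{\mathcal M}(\hat q)-\mathcal M(q_k)=(\hat{\mathcal M}-\mathcal M)(q_k)+\partial_q\mathcal M(q_k)(\hat q-q_k)+O(\mathcal E^2).
$$

Hence, uniformly in $(b,\theta)$,

$$
\partial_b^l(\hat\zeta_k^j-\zeta_k)=\mathcal L_l(\hat{\mathcal M}-\mathcal M)+O(\mathcal E^2), \tag{S9}
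$$

where $\mathcal L_l$ is a nonrandom bounded linear map.

On $\{\mathcal E>\eta_1\}$, redefine $\hat\zeta_k^j=\zeta_k$. Then (S9) still holds, because $\mathcal E\le\mathcal E^2/\eta_1$ there. By Lemma 2, the linear term has exponentially small mean. The bounds on $B_k^j$ and $\xi_k^j$ follow.

For (S8), take the inner product of the linear term at $b=\beta$, $l=0$ with $a$. Up to a constant, it is a linear combination of Kaplan–Meier integrals minus the sample mean of $\psi_{a,\sigma_k}(V_i+\sigma_k\varepsilon_i)$.

Condition on all $C_i$, all $\min(T_i,\tau)$, and the exposures of the subjects with $T_i<\tau$. This fixes the Kaplan–Meier integrals. The remaining exposures are independent draws from the law of $A$ given $T\ge\tau$. The expected conditional variance is therefore at least

$$
\frac cN\min_x\mathbb E_k\big[\{\psi_{a,\sigma_k}(V+\sigma_k\varepsilon)-x\}^21\{T\ge\tau\}\big].
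$$

Since $P(T\ge\tau\mid V,\varepsilon,Z)\ge c$, this is at least a constant times $\mathcal V(a,\sigma_k)/N$. The remainder in (S9) contributes a second moment of $O(\|a\|^2/N^2)$. ∎

The modifications have total probability $O(K/N)\to0$. We may therefore work with the modified estimators, which remain independent across $(k,j)$.

### S5.2 Rate of convergence

Put $D^2=\sum_k(\sigma_k-\bar\sigma)^2=\mu_n^2/N$ and $r_k=K^{-1}\sum_l|\sigma_k-\sigma_l|$. Then

$$
\sum_kr_k^2\le2D^2,\qquad r_k\le|\sigma_k-\bar\sigma|+D/\sqrt K .
$$

For $K$-tuples in $L^2[-1,0]$, write $[x,y]=\sum_k\langle x_k-\bar x,y_k-\bar y\rangle$ and $|x|^2=[x,x]$. Thus $\hat Q=[\hat\zeta^1,\hat\zeta^2]$. Let $Q=|\zeta|^2$.

Smoothness in $\sigma$ gives $\|\partial_b^l(\zeta_k-\bar\zeta)\|\le c'r_k$ for $l\le3$. Combining this with Proposition 1 and the identity $|x|^2=(2K)^{-1}\sum_{k,l}\|x_k-x_l\|^2$, we obtain $Q(\beta)=Q'(\beta)=0$ and

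$$
Q(b)\ge cD^2(b-\beta)^2,\qquad Q''(\beta)=2|\zeta'(\beta)|^2\ge cD^2,\qquad \sup_b|Q'''(b)|\le c'D^2 . \tag{S10}
$$

For nonrandom $x$, independence gives $\mathbb E[x,\xi^j]^2\le c'|x|^2/N$. Conditioning on $\xi^1$ then gives $\mathbb E[\xi^1,\xi^2]^2\le c'K/N^2$. Also $|B^j|\le c'\sqrt K/N$. The same bounds hold for derivatives up to order three.

Expanding the bilinear form and using $K=o(N)$, we obtain

$$
\sup_b\mathbb E\{\partial_b^l(\hat Q-Q)(b)\}^2\le c'(\mu_n+\sqrt K)^2/N^2\qquad(l\le3).
$$

The inequality $\sup f^2\le c'\int_{\mathcal B}(f^2+f'^2)$ now gives, for $l\le2$,

$$
\sup_b|\partial_b^l(\hat Q-Q)|=O_p\{(\mu_n+\sqrt K)/N\}=o_p(D^2). \tag{S11}
$$

By (S10) and (S11), $\hat\beta$ is consistent. Expanding the first-order condition gives

$$
\hat\beta-\beta=-\frac{\hat Q'(\beta)}{Q''(\beta)}\{1+o_p(1)\},\qquad \frac{\hat Q''(\hat\beta)}{Q''(\beta)}\xrightarrow{P}1 . \tag{S12}
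$$

The stated rate follows.

### S5.3 Asymptotic normality

Evaluate all functions at $\beta$. Put $u_k=\zeta_k'-\bar\zeta'$ and

$$
X_k=\langle u_k,\xi_k^1+\xi_k^2\rangle+\langle(\xi_k^1)',\xi_k^2\rangle+\langle\xi_k^1,(\xi_k^2)'\rangle .
$$

The $X_k$ are independent and centered. The other terms in $\hat Q'(\beta)$ are of four types:

$$
[\zeta',B]=O(D\sqrt K/N),\quad [B',B]=O(K/N^2),\quad [B',\xi]+[B,\xi']=O_p(\sqrt K/N^{3/2}),\quad K\langle\bar\xi',\bar\xi\rangle=O_p(1/N).
$$

Since $K=o(N)$ and $\mu_n\to\infty$,

$$
\hat Q'(\beta)=\sum_kX_k+o_p(\mu_n/N). \tag{S13}
$$

We next bound $v_n^2=\sum_k\mathbb EX_k^2$ from below. By (S7), $u_k/r_k$ lies in the closed convex hull of the functions $\pm\mathcal D(0,\sigma,\sigma')$. This is a fixed compact subset of $L^2[-1,0]$.

By (S10), $\sum_k\|u_k\|^2\ge c_1D^2$ for some $c_1>0$. The genotypes with $\|u_k\|^2<c_1r_k^2/4$ contribute at most $c_1D^2/2$ to this sum. For all other genotypes, $u_k/r_k$ lies in a compact set that excludes zero, so $\mathcal V(u_k,\sigma_k)\ge c\|u_k\|^2$.

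The linear and bilinear parts of $X_k$ are uncorrelated. Hence (S8) gives, for large $n$,

$$
v_n^2\ge cD^2/N=c\mu_n^2/N^2 .
$$

The additional condition in the theorem implies $K\to\infty$ and $\sum_kr_k^4=o(D^4)$. Therefore

$$
\sum_k\mathbb EX_k^4\le c'\Big(N^{-2}\sum_kr_k^4+KN^{-4}\Big)=o(v_n^4).
$$

Lyapunov's theorem and (S13) give $\hat Q'(\beta)/v_n\to N(0,1)$ in distribution. Chebyshev's inequality gives $\sum_kX_k^2/v_n^2\to1$ in probability.

It remains to replace $X_k$ by $\hat Q_k'(\hat\beta)$. Every term of $\hat Q_k'(\beta)-X_k$ contains a factor $B_k^j-\bar B^j-\bar\xi^j$ or its derivative. The norm of this factor has fourth moment $O\{(KN)^{-2}\}$. By the Cauchy–Schwarz inequality,

$$
\sum_k\mathbb E\{\hat Q_k'(\beta)-X_k\}^2\le c'\sum_k\frac{r_k^2+N^{-1}}{KN}=O\Big(\frac{\mu_n^2/K+1}{N^2}\Big)=o(v_n^2).
$$

Lemma 3 also gives

$$
\sum_k\mathbb E\sup_b\hat Q_k''(b)^2\le c'\Big(\sum_kr_k^4+K/N^2\Big)=o(D^4).
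$$

Since $\hat\beta-\beta=O_p(v_n/D^2)$, it follows that $\sum_k\{\hat Q_k'(\hat\beta)-\hat Q_k'(\beta)\}^2=o_p(v_n^2)$. Thus $\sum_k\hat Q_k'(\hat\beta)^2/v_n^2\to1$ in probability. Together with (S12), this completes the proof. ∎
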